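# Near-Optimal Outer Sample Complexity for Convex Composition Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex composition optimization minimizes $f(g(x))+r(x)$, where the composition is convex although the outer function $f:\mathbb R^k\to\mathbb R$ and the inner map $g$ need not be. Existing dimension-free bounds make no use of $k$, and none improves on the $O(\epsilon^{-1/2})$ evaluations of $f$ spent by accelerated gradient descent. We give a deterministic algorithm that evaluates $f$ only $\tilde O(k^{3/5}\epsilon^{-1/5})$ times and still evaluates $g$ only $\tilde O(\epsilon^{-1/2})$ times. We also prove a matching lower bound. For $\log(1/\epsilon)\ll k\le\epsilon^{-1/2}$, every randomized algorithm with polynomially many evaluations of $g$ needs $\tilde\Omega(k^{3/5}\epsilon^{-1/5})$ evaluations of $f$.

## I. Introduction

We study the model of Lin, Fan, Wang and Jordan [1]:
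$$\min_{x\in X}\ \Phi(x)=F(x)+r(x),\qquad F=f\circ g,\quad f=\frac1n\sum_{i=1}^nf_i,\quad g=\frac1m\sum_{j=1}^mg_j. \tag{1}$$
Here $X\subseteq\mathbb R^d$, and $g_j:X\to\mathbb R^k$ and $f_i:\mathbb R^k\to\mathbb R$ are smooth. Convexity is required of $F$ and $r$, but not of either layer. The two layers can differ greatly in size and cost. For instance, $g$ may compute a few statistics of a large portfolio, while $f$ prices those statistics by an expensive simulation. Then $k\ll d$, and the evaluations of $f$ dominate the work.

Research on (1) has concentrated on the dependence on $m$ and $n$. Following [2], [3], the SCVRG algorithm [1] uses $O((m+n)\log(1/\epsilon)+\epsilon^{-3})$ samples. Xu and Xu [4] reduced the last term to $\epsilon^{-2.5}$, and recursive estimators give further savings [5], [6]. To our knowledge, no dimension-free bound for (1) has an exponent of $1/\epsilon$ below the $1/2$ of accelerated gradient descent (AGD), for either layer; see Table I.

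Separate counts for separate oracles are known in other models. These include sums of two functions [7]–[9] and problems with a fixed low-dimensional block of variables [10]. Compositions with a convex outer function are treated in [11], [12]. If $g$ is affine, then $f$ is convex on $g(X)$ and cutting planes [13] need only $\tilde O(k)$ evaluations of $f$. For nonlinear $g$, neither $g(X)$ nor $f$ need be convex, and the $k$ directions that $f$ sees change with $x$. This leads to the question:

> *How much can an efficient algorithm gain from the small dimension of the outer function when only the composition is convex?*

We answer it up to logarithmic factors, taking "efficient" to mean polynomially many evaluations of $g$. The exponent of $1/\epsilon$ falls from $1/2$ to $1/5$, and it falls no further once $k\gg\log(1/\epsilon)$. The improvement needs no smoothness beyond that of [1].

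Section II states the assumptions, Section III the algorithm, and Section IV the two theorems. Section V constructs the hard instances. All proofs are in the Appendix.

**Table I. Sample complexity, with unit constants and logarithms omitted.**

| | Inner samples | Outer samples |
|---|---|---|
| AGD [14] | $m\epsilon^{-1/2}$ | $n\epsilon^{-1/2}$ |
| Cutting planes in $x$ [13] | $md$ | $nd$ |
| SCVRG [1] | $m+\epsilon^{-3}$ | $n+\epsilon^{-3}$ |
| Xu and Xu [4] | $m+\epsilon^{-2.5}$ | $n+\epsilon^{-2.5}$ |
| **Theorem 1** | $m\epsilon^{-1/2}$ | $n\min\{k^{3/5}\epsilon^{-1/5},\epsilon^{-1/2}\}$ |
| **Theorem 2** (lower bound, $m=n=1$) | any polynomial | $\min\{k^{3/5}\epsilon^{-1/5},\epsilon^{-1/2}\}$ |

## II. Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\partial g$ for the Jacobian. For $H\succ0$, let $\|u\|_H^2=u^\top Hu$ and $\|v\|_*^2=v^\top H^{-1}v$. The optimal value of (1) is $\Phi^*$. Second derivatives of functions with Lipschitz gradients are understood almost everywhere.

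**Assumption 1.** The set $X$ is compact and convex, with diameter at most $D$. The function $F$ is convex on $X$, and $r$ is closed and convex. Both $X$ and $r$ are known, as is a point $x^0\in X$ with $\Phi(x^0)-\Phi^*\le D_\Phi$.

**Assumption 2.** On $\mathbb R^k$, each $\nabla f_i$ is bounded by $L_f$ and is $\ell_f$-Lipschitz. On $X$, each $\partial g_j$ is bounded by $L_g$ and is $\ell_g$-Lipschitz.

As in [1], $\nabla F$ is then $\ell$-Lipschitz with $\ell=L_f\ell_g+L_g^2\ell_f$.

**Definition 1.** A point $x\in X$ is *$\epsilon$-optimal* if $\Phi(x)\le\Phi^*+\epsilon$.

**Definition 2.** An *inner query* returns $(g(x),\partial g(x))$ at some $x\in X$ and costs $O(m)$ samples. An *outer query* returns $(f(y),\nabla f(y))$ at some $y\in\mathbb R^k$ and costs $O(n)$ samples. Other computation is not counted.

Besides standard concentration bounds for Gaussian matrices and the sphere [15], we use two known facts.

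**(F1)** Let $\Xi$ be convex with $\ell'$-Lipschitz gradient on a closed convex set $Y$, and let $z^*$ minimize $\Xi+r$ on $Y$. AGD started at $z^0$ has error $O(\ell'\|z^0-z^*\|^2/t^2)$ after $t$ gradients, all taken in $Y$ [14]. If $\Xi$ is $\lambda$-strongly convex, restarting therefore halves the error every $O(\sqrt{\ell'/\lambda})$ steps.

**(F2)** A halfspace containing the mean of a log-concave distribution has probability at least $1/e$ [16, Lemma 5.12].

## III. Algorithm

Rescale $x$ so that $D=1$, and set
$$\beta=\max\{\sqrt{\ell_f}\,\ell_g,\ k\sqrt\epsilon\},\qquad T=\Big\lceil\Big(\frac{\beta^2}{k^2\epsilon}\Big)^{1/5}\Big\rceil,\qquad \rho=T^{-3/2},\qquad\lambda=2\beta^2\rho^2 .$$
If $kT>\sqrt{\ell/\epsilon}$, we simply run AGD. Assume from now on that $kT\le\sqrt{\ell/\epsilon}$.

Whenever $F$ and $\nabla F$ are evaluated at a point $z$, starting with $x^0$, we record the convex minorant
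$$\Phi_z(u)=F(z)+\langle\nabla F(z),u-z\rangle+r(u).$$
Let $\underline\Phi$ be the maximum of the minorants recorded so far. On $X$ we have $\underline\Phi\le\Phi\le\underline\Phi+\ell/2$.

**The basic step.** For a center $o\in X$, define
$$Y=\{z\in X:\|z-o\|\le\rho\},\qquad H=2\ell_f\,\partial g(o)^\top\partial g(o)+\lambda I,$$
$$R(u)=\|u\|_H^2+\tfrac14\psi(u)^2,\qquad\psi(u)=\|u\|_H+\beta\|u\|^2 .$$
The step takes a tolerance $\eta$ and a point $x\in\mathbb R^d$ with $\|x-o\|\le2\rho$. Let $x'$ be the $\|\cdot\|_H$-projection of $x$ onto $Y$. Query $w=\nabla f(g(x'))$ and form
$$\Xi(z)=\langle w,g(z)\rangle+R(z-x).$$
Using inner queries only, find $z\in Y$ such that
$$\langle\nabla\Xi(z),u-z\rangle+r(u)-r(z)\ge-\eta\qquad\text{for all }u\in Y. \tag{2}$$
Evaluate $F$ and $\nabla F$ at $z$, and return $z$ together with $v=\nabla F(z)-\nabla\Xi(z)$. The step makes two outer queries.

Let $M$ be the least positive integer with
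$$M/5>1+1296\,k\log(2M)+k\log(\|H\|/\lambda), \tag{3}$$
and let $\mu=\mathcal N(o,\tau^2I)$, where $\tau^2=\rho^2/(2592\,k\log(2M))$.

**Algorithm 1: Ball$(o,a',\delta)$**

Set $\bar z=o$ and $K=\mathbb R^d$. While $\Delta':=\Phi(\bar z)-a'>\delta$:

1. Let $c$ be the mean of $\mu$ conditioned on $K$.
2. If $\|c-o\|>2\rho$, set $v=c-o$ and go to line 5.
3. Run the basic step at $x=(1-\frac1k)\bar z+\frac1kc$ with $\eta=\delta/(4k)$, obtaining $(z,v)$.
4. If $\Phi(z)\le\Phi(\bar z)-\Delta'/(2k)$, set $\bar z=z$ and start the next iteration.
5. *Cut:* set $K=K\cap\{u:\langle v,c-u\rangle\ge0\}$. If $v=0$ or this is the $M$th cut, return "fail".

Return $\bar z$.

**Algorithm 2: Level$(a)$**

Set $\bar x=p=x^0$. While $\Delta:=\Phi(\bar x)-a>\epsilon/2$:

1. Call Ball with $o=(1-\frac1T)\bar x+\frac1Tp$, $\ a'=\Phi(\bar x)-\Delta/T$ and $\delta=\Delta/(2T)$.
2. If it returns a point, make that point the new $\bar x$.
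3. Otherwise, replace $p$ by its Euclidean projection onto $\{u\in X:\underline\Phi(u)\le a\}$. If this set is empty, return "$\Phi^*>a$".

Return $\bar x$.

The full algorithm bisects the interval $[\Phi(x^0)-D_\Phi,\Phi(x^0)]$ until its length is at most $\epsilon/2$. It calls Level at the midpoint, keeping the lower half if a point is returned and the upper half otherwise. It outputs the best point found.

Several ingredients have precedents. Algorithm 2 is a bundle-level [17] form of ball acceleration [18], [19]. The relative-error test behind the basic step follows [9], [19]. The count of cuts combines the center-of-gravity method with a PAC-Bayes margin argument [20], [21]. The new point is that on $Y$, the error caused by freezing $\nabla f$ is controlled by $H$. This matrix has rank $k$ apart from a multiple of the identity of order $\rho^2$.

## IV. Sample Complexity

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le\ell D^2$, and put $\mathcal L=\log(2+(\ell D^2+D_\Phi)/\epsilon)$. The algorithm returns an $\epsilon$-optimal point using*
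$$O\Big(\mathcal L^3\min\Big\{k+k^{3/5}\Big(\frac{\ell_f\ell_g^2D^4}{\epsilon}\Big)^{1/5},\ \sqrt{\frac{\ell D^2}{\epsilon}}\Big\}\Big)$$
*outer queries and $O(\mathcal L^4\sqrt{\ell D^2/\epsilon})$ inner queries.*

Call an instance *normalized* if $L_f,\ell_f,L_g,\ell_g,D,D_\Phi\le1$.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $0<\epsilon\le1/4$, $Q\ge1/\epsilon$ and $k\ge C\log Q$. Suppose that a randomized algorithm makes at most $Q$ inner and $N$ outer queries. Suppose also that it finds an $\epsilon$-optimal point with probability at least $1/2$ on every normalized instance with $m=n=1$ and $r=0$. Then*
$$N\ge\Big\lfloor\frac{\min\{k^{3/5}\epsilon^{-1/5},\ \epsilon^{-1/2}\}}{(C\log Q)^C}\Big\rfloor .$$
*The hard instances have dimension $d$ polynomial in $1/\epsilon$ and $\log Q$.*

**Remark 1.** For normalized instances and $Q=\mathrm{poly}(1/\epsilon)$, the two theorems match up to logarithms in both $k$ and $\epsilon$. If $k=\epsilon^{-\alpha}$ with $0<\alpha<1/2$, the optimal exponent is $(1+3\alpha)/5<1/2$. The inner count is also near-optimal, since a linear $f$ gives ordinary smooth convex minimization [13], [22]. One algorithm thus attains both optima.

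**Remark 2.** The outer bound depends on $L_f$ and $L_g$ only logarithmically, and it reduces to $\tilde O(k)$ for affine $g$. Its exponent $1/5$ is the one known for third-order methods [23]. To see why, move a distance $\rho$ in the kernel of $\partial g(o)$. Then $g$ moves by $O(\ell_g\rho^2)$, so one gradient of $f$ predicts $F$ to within $O(\ell_f\ell_g^2\rho^4)$.

## V. Hard Instances

The objective is a smoothed Nemirovski chain [13], [24], hidden by random rotations as in [22]. The new part is its factorization. The chain is cut into blocks. An inner query locates the current block but reveals none of its unknown pieces, and an outer query reveals $O(1)$ pieces on average.

Fix positive integers $s,T\le Q$ with $s\ge C_0\log Q$. Put $\Lambda=\lceil C_0\log Q\rceil$ and $B=300\Lambda$, where $C_0$ is a large constant.

**Smooth maxima.** Let $\zeta$ be a nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
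$$\vartheta(t)=\int_{-\infty}^t\zeta(u)^\Lambda\,du,\qquad a\vee b=a+\vartheta(b-a).$$
The operation $\vee$ is convex and nondecreasing in both arguments, and
$$\max\{a,b-1\}\le a\vee b\le\max\{a,b\}.$$
It equals $a$ if $b\le a$, and it equals $b$ minus a constant if $b\ge a+1$.

For $p\in\mathbb R^s$, let $\mathrm{smax}_\nu(p)$ be the maximum of $\langle q,p\rangle+\frac\nu2(1-\|q\|^2)$ over probability vectors $q$. This function is convex, has a $1/\nu$-Lipschitz gradient, and lies in $[\max p,\max p+\nu/2]$. Entries below $\max p-\nu$ receive zero weight and can be deleted.

**Random data.** For $i=1,\dots,T$, draw independently:

- a uniformly random $(4s+1)\times d_0$ matrix $U_i$ with orthonormal rows;
- vectors $c_{i1},\dots,c_{is}\sim\mathcal N(0,64I_{4s+1})$, which form the rows of a matrix $C_i$;
- a uniformly random unit vector $e_i\in\mathbb R^s$.

For $x=(x_1,\dots,x_T)\in(\mathbb R^{d_0})^T$, write $y_i=U_ix_i$ and $S_i=\sqrt{1+\|y_i\|^2}$. Let $t_i$ be the first coordinate of $y_i$.

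**The objective.** Block $i$ has the pieces $p_{ij}(y)=\langle c_{ij},y\rangle-1-j/s$. Put $\phi_i=\mathrm{smax}_{1/s}(p_{i\cdot})$ and $\tilde\phi_i=\mathrm{smax}_1(p_{i\cdot})$. Starting from $P_T=0$ and $\gamma_1=t_1+B$, define
$$\begin{aligned}P_{i-1}&=P_i\vee(S_i/20-1),&\hat\phi_i&=\phi_i(y_i)\vee(\tilde\phi_i(y_i)-1+P_i),\\ G_i&=\gamma_i\vee\hat\phi_i,&\gamma_{i+1}&=(G_i+2B)\vee(t_{i+1}+B).\end{aligned}$$
Then $F=G_T$ is convex. The role of $P_i$ is to replace $\phi_i$ by the smoother $\tilde\phi_i$ once a later block is large. Let $X$ be the ball of radius $54BT^{3/2}$ about $x^0=0$.

**The factorization.** Define the gates
$$V_i=\frac1s\sum_{j=1}^s\zeta\Big(\frac{\langle c_{ij},y_i\rangle+2}{S_i}-1\Big),\qquad W_i=\sum_{l>i}\zeta(S_l-2)S_l^2,$$
$$\chi_i=\zeta(20V_i)\,\zeta(S_i-100)\,\zeta\Big(2-\frac{2\Lambda^2W_i}{S_i^2}\Big),\qquad\omega_i=\zeta(2\chi_i-1)\prod_{l<i}\big(1-\zeta(2\chi_l)\big).$$
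If $\omega_i>0$, then $\chi_i>1/2$ and $\chi_l<1/2$ for all $l<i$. Hence at most one $\omega_i$ is nonzero at any point. With $\bar\gamma_i=\gamma_i-\vartheta(\gamma_i-\Lambda S_i)$, set
$$\bar g(x)=\sum_i\omega_i\cdot\big(10\Lambda S_ie_i,\ y_i,\ \bar\gamma_i/s\big).$$
For $w=(a,y,\xi)\in\mathbb R^s\times\mathbb R^{4s+1}\times\mathbb R$, set
$$\bar f(w)=\sum_i\zeta\Big(\frac{10\langle e_i,a\rangle}{\sqrt{1+\|w\|^2}}-8\Big)\,\vartheta\big(\phi_i(y)-s\xi\big). \tag{4}$$
Finally, let
$$g=\big(\bar g,\ (F-\bar f\circ\bar g)/s^2\big),\qquad f(w,q)=\bar f(w)+s^2q .$$
Then $f\circ g=F$ identically, and $g$ has $5s+3$ coordinates.

## VI. Conclusions

When only the composition is convex, a small outer dimension lowers the number of outer queries to $\tilde O(k^{3/5}\epsilon^{-1/5})$. No polynomial number of inner queries lowers it further. Our lower bound does not cover $k<C\log Q$, and we have not determined the best joint dependence on $m$, $n$ and $k$. We also count only queries, so an inexpensive replacement for the centroids and projections would be needed in practice.

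## Appendix

### A. The upper bound

We have $\beta^2\le k^2\epsilon T^5\le32\beta^2$ and $kT\le\sqrt{\ell/\epsilon}$. These give
$$\lambda\le2\ell,\qquad\|H\|\le4\ell,\qquad kT\sqrt{\ell/\lambda}\le4\sqrt{\ell/\epsilon}. \tag{5}$$
Hence $\log(kT)$ and $\log(\|H\|/\lambda)$ are $O(\mathcal L)$, and $M=O(k\mathcal L)$.

In Level, either $p=x^0$ or $\Phi(p)\le a+\ell/2$. By convexity, every call to Ball therefore satisfies
$$\delta\ge\frac{\epsilon}{4T},\qquad\Phi(o)-a'\le\frac{\Phi(p)-a}{T}\le\frac{D_\Phi+\ell}{T},\qquad\Phi(o)-\Phi^*\le D_\Phi+\ell. \tag{6}$$

**Lemma 1.** *Each basic step in Ball can be carried out with $O(\mathcal L\sqrt{\ell/\lambda})$ inner queries. Its output satisfies*
$$\Phi_z(u)\ge\Phi(z)+\langle v,u-z\rangle-\eta\quad(u\in Y),\qquad\langle v,x-z\rangle\ge\|v\|_*^2/144. \tag{7}$$

*Proof.* For $z\in Y$ and any $h$,
$$\ell_f\|\partial g(z)h\|^2\le2\ell_f\|\partial g(o)h\|^2+2\ell_f\ell_g^2\rho^2\|h\|^2\le\|h\|_H^2. \tag{8}$$
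Integrating along segments gives $\sqrt{\ell_f}\,\|g(z)-g(z')\|\le\|z-z'\|_H$ on $Y$. Since $\|z-x'\|_H\le\|z-x\|_H$, we obtain
$$\|\nabla f(g(z))-w\|\le\sqrt{\ell_f}\,\|z-x\|_H .$$
Let $E=F-\langle w,g\rangle$, so that $\nabla E(z)=\partial g(z)^\top(\nabla f(g(z))-w)$. By (8),
$$\|\nabla E(z)\|_*\le\|z-x\|_H. \tag{9}$$
For $z'=z+h\in Y$, the same estimates give
$$\begin{aligned}\langle\nabla E(z')-\nabla E(z),h\rangle&=\langle\nabla f(g(z'))-\nabla f(g(z)),\partial g(z')h\rangle\\&\quad+\langle\nabla f(g(z))-w,(\partial g(z')-\partial g(z))h\rangle\\&\le\|h\|_H^2+\beta\|z-x\|_H\|h\|^2 .\end{aligned} \tag{10}$$

Next consider $R$ at $u=z-x\ne0$. Since $\|u\|\le3\rho$, we have $\beta\|u\|\le3\sqrt{\lambda/2}$. Together with $H\succeq\lambda I$, this yields
$$\psi(u)\le3.2\|u\|_H,\qquad\|\nabla\psi(u)\|_*\le5.3,\qquad2\beta I\preceq\nabla^2\psi(u)\preceq H/\|u\|_H+2\beta I .$$
Now $\nabla R=2Hu+\frac12\psi\nabla\psi$ and $\nabla^2R=2H+\frac12\nabla\psi\nabla\psi^\top+\frac12\psi\nabla^2\psi$. Also $\beta\psi(u)=O(\sqrt{\lambda\|H\|})$. It follows that
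$$\langle\nabla R(u),u\rangle\ge2\|u\|_H^2,\qquad\|\nabla R(u)\|_*\le11\|u\|_H, \tag{11}$$
$$2H+\beta\|u\|_HI\preceq\nabla^2R(u)\preceq O(\|H\|)\,I. \tag{12}$$

Write $\Xi=F-E+R(\cdot-x)$. By convexity of $F$, (10) and (12), its second derivative along any segment of $Y$ with direction $h$ is at least $\|h\|_H^2$. So $\Xi$ is $\lambda$-strongly convex on $Y$. By (5) and (12), its gradient is $\ell'$-Lipschitz with $\ell'=O(\ell)$.

Put $t=\min\{1,\eta/\ell'\}$, and let $z$ minimize $\Xi+r$ on $Y$ to within $t\eta/2$. Comparing $z$ with $z+t(u-z)$ gives
$$-t\eta/2\le t\big(\langle\nabla\Xi(z),u-z\rangle+r(u)-r(z)\big)+\ell't^2/2,$$
which implies (2). The functions $E$ and $R(\cdot-x)$ vary by $O(\ell)$ on $Y$. By (6), the starting point $\bar z$ thus has error $O(D_\Phi+\ell)$, and (F1) gives the query bound.

The first inequality in (7) is a rearrangement of (2). Finally, $v=\nabla E(z)-\nabla R(z-x)$. By (9) and (11), $\langle v,x-z\rangle\ge\|z-x\|_H^2$ and $\|v\|_*\le12\|z-x\|_H$. This gives the second inequality. ∎

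**Lemma 2.** *Suppose that $u\in Y$ satisfies $\underline\Phi(u)\le a'$ at the end of a call to Ball. Then every cut made in that call has $v\neq0$ and*
$$\langle v,c-u\rangle\ge\sigma\|v\|_*,\qquad\sigma=\frac{\rho}{36}\sqrt{\lambda/k}.$$

*Proof.* A cut coming from line 2 has $\langle v,c-u\rangle\ge\rho\|v\|\ge\rho\sqrt\lambda\,\|v\|_*$.

For any other cut, let $u'=(1-\frac1k)\bar z+\frac1ku=x-\frac1k(c-u)$, which lies in $Y$. Convexity of $\Phi_z$ and (7) give
$$\Phi(\bar z)-\frac{\Delta'}k\ \ge\ \Phi_z(u')\ \ge\ \Phi(z)+\frac{\|v\|_*^2}{144}-\frac{\langle v,c-u\rangle}k-\frac\delta{4k}.$$
The test in line 4 failed and $\Delta'>\delta$. Hence
$$\langle v,c-u\rangle\ge\frac\delta4+\frac{k\|v\|_*^2}{144}\ge\frac{\sqrt{k\delta}}{12}\|v\|_*,$$
and in particular $v\ne0$. By (6), $k\delta\ge\beta^2/(4kT^6)=\lambda\rho^2/(8k)$. The claim follows because $12\sqrt8<36$. ∎

**Lemma 3.** *Ball stops after $O(k\mathcal L)$ iterations. Either it returns $z\in Y$ with $\Phi(z)\le a'+\delta$, or it fails and $\underline\Phi>a'$ on $Y$.*

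*Proof.* Each update of $\bar z$ multiplies $\Delta'$ by at most $1-1/(2k)$. By (6) there are $O(k\mathcal L)$ updates, and there are at most $M$ cuts.

Suppose that Ball fails although some $u\in Y$ has $\underline\Phi(u)\le a'$. By Lemma 2, it made $M$ cuts with $v\neq0$. By (F2), $\mu(K)\le(1-1/e)^M$.

Let $\pi=\mathcal N(u,\tau^2\lambda H^{-1})$. By Lemma 2, a sample from $\pi$ violates a given cut with probability at most $\exp(-\sigma^2/(2\tau^2\lambda))=1/(2M)$. Thus $\pi(K)\ge1/2$, and the data processing inequality gives
$$\mathrm{KL}(\pi\|\mu)\ge\pi(K)\log\frac1{\mu(K)}-\log2\ge\frac M5-1 .$$
On the other hand, $H-\lambda I$ is positive semidefinite of rank at most $k$. Therefore
$$\mathrm{KL}(\pi\|\mu)\le\frac{\|u-o\|^2}{2\tau^2}+\frac12\log\det\frac H\lambda\le1296\,k\log(2M)+\frac k2\log\frac{\|H\|}\lambda .$$
The two bounds contradict (3). ∎

**Proof of Theorem 1.** Consider one call to Level. Each success of Ball multiplies $\Delta$ by at most $1-1/(2T)$, so there are $O(T\mathcal L)$ successes.

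After a failure, let $u\in X$ satisfy $\underline\Phi(u)\le a$. Then $u'=(1-\frac1T)\bar x+\frac1Tu$ has $\underline\Phi(u')\le a'$, so $u'\notin Y$ by Lemma 3. This means $\|u-p\|>T\rho=T^{-1/2}$. The projection therefore moves $p$ by more than $T^{-1/2}$, and it lowers $\|p-u\|^2$ by more than $1/T$ for every such $u$. The level sets of $\underline\Phi$ only shrink, and $D=1$. Taking $u$ in the last nonempty one shows that there are at most $T+1$ failures.

So Level makes $O(T\mathcal L)$ calls to Ball. It either returns a point of value at most $a+\epsilon/2$ or correctly reports $\Phi^*>a$. Throughout the bisection, the lower endpoint is at most $\Phi^*$, and some known point has value at most the upper endpoint plus $\epsilon/2$. After $O(\mathcal L)$ calls, that point is $\epsilon$-optimal.

In total there are $O(kT\mathcal L^3)$ basic steps and outer queries. Moreover $kT\le2\max\{k,k^{3/5}(\ell_f\ell_g^2/\epsilon)^{1/5}\}$. Lemma 1 and (5) bound the number of inner queries by $O(\mathcal L^4\sqrt{\ell/\epsilon})$. In the case $kT>\sqrt{\ell/\epsilon}$, both bounds follow from (F1). Undoing the scaling of $x$ completes the proof. ∎

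### B. The lower bound

Let $\mathcal G$ be the event that, for all $i$ and all $l\ne i$:

- $\|C_i\|\le30\sqrt s$;
- $C_i$ without its first column has least singular value at least $4\sqrt s$;
- $\langle e_i,e_l\rangle\le1/4$.

It has probability at least $1-T^2e^{-\Omega(s)}$. We use the following consequences of the definitions:
$$\gamma_i\ge B-1-S_i, \tag{13}$$
$$V_l>0\ \Longrightarrow\ G_l\ge S_l-5\ \text{ and }\ \gamma_i\ge S_l\text{ for all }i>l, \tag{14}$$
$$\bar\gamma_i=\gamma_i\ \text{ if }\gamma_i\le\Lambda S_i,\qquad\bar\gamma_i\in[\Lambda S_i,\Lambda S_i+1]\ \text{ otherwise}. \tag{15}$$
For (14), note that $V_l>0$ forces $\langle c_{lj},y_l\rangle>S_l-2$ for some $j$.

**Lemma 4.** *On $\mathcal G$, we have $\min_XF\le-BT$. Assumption 2 holds with $L_g,\ell_g\le\Lambda^{O(1)}$ and $L_f,\ell_f\le s^2\Lambda^{O(1)}$.*

*Proof.* Put $A=6BT$. On $\mathcal G$ we can choose $y_i$ with $t_i=-A$ and $C_iy_i=-A\mathbf 1$, the remaining coordinates of $y_i$ having norm at most $31A/4$. Then $S_i\le9A$, so $x_i=U_i^\top y_i$ defines a point of $X$. At this point $P_i\le0.45A$, and both $\hat\phi_i$ and $t_i+B$ are at most $-A/2$. Thus $F\le-A/2+2BT=-BT$.

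*Nested maxima.* Let $Z_0=h_0$ and $Z_j=(Z_{j-1}+\text{const})\vee h_j$ for $j\le2T\le2^\Lambda$. Suppose that $\|\nabla h_j\|\le A_1$ and $\|\nabla^2h_j\|\le A_2$. Each $\nabla Z_j$ is a convex combination of the gradients of $h_0,\dots,h_j$. From $\zeta^{\Lambda-1}\le2\zeta^\Lambda+2^{1-\Lambda}$ we get $\vartheta''\le O(\Lambda)(\vartheta'+2^{-\Lambda})$. Writing $\theta$ for the value of $\vartheta'$ at step $j$,
$$\|\nabla^2Z_j\|\le(1-\theta)\|\nabla^2Z_{j-1}\|+\theta A_2+O(\Lambda)(\theta+2^{-\Lambda})A_1^2 .$$
By induction, $\|\nabla^2Z_j\|\le A_2+O(\Lambda A_1^2)(1+j2^{-\Lambda})=A_2+O(\Lambda A_1^2)$.

The functions $\phi_i$ and $\tilde\phi_i$ have gradients $O(\sqrt s)$. Their Hessians are $O(s^2)$ and $O(s)$, respectively. The bound above shows that $P_i$ has gradient $O(1)$ and Hessian $O(\Lambda)$, and that $F$ has gradient $O(\sqrt s)$ and Hessian $O(\Lambda s^2)$.

On $\{S_i>100\}$ we have $P_l\ge3$ for every $l<i$, so $\hat\phi_l=\tilde\phi_l(y_l)+P_l-\text{const}$. On this set, $\gamma_i$ therefore has gradient $O(\sqrt s)$ and Hessian only $O(\Lambda s)$.

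*Gates.* Since $\|C_i\|=O(\sqrt s)$, the quantity $V_i$ is a function of $(1,y_i)/S_i$ with first and second derivatives $O(1)$. The function $W_i$ is nonnegative and has a block diagonal Hessian of norm $O(1)$. Hence $\|\nabla W_i\|=O(\sqrt{W_i})$. Where $\chi_i>0$, we have $W_i<S_i^2/\Lambda^2$. It follows that $\chi_i$ has gradient $O(\Lambda/S_i)$ and Hessian $O(\Lambda^2/S_i^2)$.

If $l<l'$ and $\chi_l,\chi_{l'}>0$, then $S_{l'}^2\le W_l<S_l^2/\Lambda^2$. So the derivative bounds of the factors of $\omega_i$ form geometric series, and $\omega_i$ obeys the same bounds as $\chi_i$.

*The two layers.* By (13) and (15), $|\bar\gamma_i|\le2\Lambda S_i$. On $\{S_i>100\}$, the vector multiplying $\omega_i$ in $\bar g$ thus has norm $O(\Lambda S_i)$, and its first two derivatives are $\Lambda^{O(1)}$. Only one $\omega_i$ is nonzero at a time, so the first two derivatives of $\bar g$ are $\Lambda^{O(1)}$.

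In (4), at most one cutoff is nonzero at a time, because $\|e_i+e_l\|<1.6$. Its first two derivatives are $O((1+\|w\|)^{-1})$ and $O((1+\|w\|)^{-2})$. The factor it multiplies has size $O(s(1+\|w\|))$, gradient $O(s)$ and Hessian $O(\Lambda s^2)$. So $\bar f$ has gradient $O(s)$ and Hessian $O(\Lambda s^2)$. The chain rule now bounds the derivatives of the last coordinate of $g$. ∎

We analyze an algorithm in stages $i=1,\dots,T$. In stage $i$, the *known data* consist of all data of the blocks $l<i$, the pair $(U_i,e_i)$, and the vectors $c_{ij}$ for a set of *exposed* indices $j$. A point $x$ is *typical* if

- (a) $\|y_l\|<1/(30\sqrt s)$ for all $l>i$;
- (b) $V_i>1/20$;
- (c) $\langle c_{ij},y_i\rangle<\Lambda S_i$ for all unexposed $j$.

**Lemma 5.** *There is a map $g^\circ$, determined by the known data, that on $\mathcal G$ agrees with $g$ at every typical point. The typical points form an open set, so the Jacobians agree there too.*

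*Proof.* Let $x$ be typical. By (a), $P_i=W_i=0$. For $l>i$ we also have $\omega_l=0$ and $\hat\phi_l,t_l\le1$. By (b) and (14), $G_i\ge-4$. Every later operation $\vee$ in the chain therefore returns its first argument, and
$$F=\gamma_i+\vartheta(\phi_i(y_i)-\gamma_i)+2B(T-i). \tag{16}$$
By (b), $\zeta(20V_i)=1$. Hence $\gamma_i$, all the gates and $\bar g$ are given by formulas in the known data. It remains to treat $F-\bar f\circ\bar g$.

*Case 1: $\gamma_i<\Lambda S_i$.* By (13), $S_i>101$, so $\chi_i=1$. If $l<i$ and $V_l>0$, then (14) gives $W_l\ge S_i^2>S_l^2/\Lambda^2$. Thus $\chi_l=0$ for all $l<i$, and $\omega_i=1$. The $i$th cutoff in (4) equals $1$ at $\bar g(x)$, since $10/\sqrt{105}>0.9$. By (15) and (16),
$$F-\bar f\circ\bar g=\gamma_i+2B(T-i),$$
which involves only known data.

*Case 2: $\gamma_i\ge\Lambda S_i$.* For any $y$ and $\gamma$, deleting pieces smaller than $\gamma-1$ leaves $\vartheta(\phi_i(y)-\gamma)$ unchanged. Indeed, if the largest piece is at least $\gamma-1/2$, the deleted pieces have zero weight. Otherwise the expression is zero before and after, where we read it as zero if no piece remains.

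By (c) and (15), every unexposed $j$ satisfies
$$p_{ij}(y_i)<\gamma_i-1,\qquad p_{ij}(\omega_iy_i)<\omega_i\bar\gamma_i-1 .$$
So the unexposed pieces can be deleted from (16) and from the $i$th term of $\bar f(\bar g(x))$. The terms with $l<i$ use only known data. The terms with $l>i$ vanish, because the first component of $\bar g(x)$ is a nonnegative multiple of some $e_{l'}$ with $l'\le i$, and $\langle e_l,e_{l'}\rangle\le1/4$. ∎

**The simulation.** We answer inner queries with $g^\circ$ and its Jacobian, arbitrarily where the latter does not exist. We answer an outer query at $((a,y,\xi),q)$ by dropping the terms $l>i$ from (4). To evaluate $\phi_i$ and its gradient at $y$, we use the following sweep.

Let $\mathsf P=\mathcal N(0,64I)$. Partition $\mathbb R$ into a top half-line followed by consecutive half-open intervals of length $1/s$. The variables $\langle c_{ij},y\rangle$ have a common law under $\mathsf P$, and the offsets $j/s$ are spaced $1/s$ apart. If the half-line starts high enough, every cell $I$ therefore satisfies
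$$\sum_j\mathsf P\big(p_{ij}(y)\in I\big)\le1. \tag{17}$$
Test the cells from the top down. A test *catches* and exposes each unexposed $j$ with $p_{ij}(y)\in I$. For the remaining $j$, let $K_j$ be the set of values of $c_{ij}$ consistent with all tests so far. After each test, also *release* and expose each such $j$ with $\mathsf P(K_j)<3/4$.

Stop one cell after the first catch, or when no unexposed index remains. Every unexposed piece is then more than $1/s$ below an exposed one. So $\phi_i$ is determined near $y$.

If more than $s/2$ indices are exposed after an outer query, the stage ends. We then reveal the rest of block $i$, together with $(U_{i+1},e_{i+1})$.

Conditionally on the history of this simulation, the later blocks retain their original law. The unexposed $c_{ij}$ are independent, with laws $\mathsf P(\cdot\mid K_j)$ and $\mathsf P(K_j)\ge3/4$.

**Lemma 6.** *Conditionally on the history at its start, a stage ends within $q_0=\lfloor s/256\rfloor$ outer queries with probability at most $1/8$.*

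*Proof.* By (17), the number of catches in a test is a sum of independent indicators with conditional mean at most $4/3$. Given that it is nonzero, its mean is at most $7/3$. So a query catches at most $4$ indices in expectation.

For each $j$, consider $\mathbf 1\{j\text{ is not caught}\}/\mathsf P(K_j)$, frozen once $j$ is exposed. This is a nonnegative supermartingale starting at $1$. It exceeds $4/3$ if $j$ is released, and it is at least $1$ while $j$ is unexposed. Hence $\Pr(j\text{ is released})\le3\Pr(j\text{ is caught})$.

The first $q_0$ queries thus expose at most $16q_0\le s/16$ indices in expectation. Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.** We first show that $Q$ inner queries and $q_0T/2$ outer queries do not suffice for accuracy $T$ on the instance of Section V. Fix the algorithm's random bits and run it against the simulation. Treat its output as one more inner query.

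By Lemma 6 and Markov's inequality, with probability at least $3/4$ at most $T/2$ stages end within $q_0$ outer queries. In that event the algorithm stops before stage $T$ has ended.

Conditionally on the history, an inner query is atypical with small probability:

- For (a), take $d_0$ to be a large multiple of $s^2B^2T^3$. Then (a) fails with probability at most $Te^{-\Omega(s)}$.
- For (b), note that $\mathsf P(\langle c,y_i\rangle\ge2\|y_i\|)>0.4$. So each of the at least $s/2$ unexposed indices satisfies this inequality independently with probability at least $0.15$. Each such index contributes $1/s$ to $V_i$. Thus (b) fails with probability $e^{-\Omega(s)}$.
- Condition (c) fails with probability at most $\frac43se^{-\Lambda^2/128}$.

Similarly, an outer query has $\langle e_l,a\rangle\le0.8\|a\|$ for all $l>i$, except with probability $Te^{-\Omega(s)}$. When this holds, the dropped terms vanish near the query.

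There are at most $Q^2+Q+1$ queries. For large $C_0$, all these conditions and $\mathcal G$ hold together with probability at least $19/20$. By Lemma 5, the simulation is then the true run. Its output is typical, so $F\ge G_i\ge-4$ there. By Lemma 4, its error exceeds $T$.

Conditionally on $\mathcal G$, the algorithm thus reaches accuracy $T$ with probability at most $(1/4+1/20)/(19/20)<1/2$. The same bound holds for some fixed instance in $\mathcal G$.

It remains to normalize. Let $\Gamma=\Lambda^{O(1)}$ be the factor in Lemma 4, and let $D=108BT^{3/2}$. Replace $X$, $g$ and $f$ by
$$X/D,\qquad x\mapsto\frac{g(Dx)}{\Gamma D^2},\qquad y\mapsto\frac{f(\Gamma D^2y)}{s^2\Gamma^3D^4}.$$
The new instance is normalized. Accuracy $T$ becomes accuracy at least $1/(s^2T^5\Lambda^{C_1})$, for a universal constant $C_1$. Choose
$$s=\Big\lfloor\min\Big\{\frac{k-3}5,\ (\epsilon\Lambda^{C_1})^{-1/2}\Big\}\Big\rfloor,\qquad T=\big\lfloor(s^2\epsilon\Lambda^{C_1})^{-1/5}\big\rfloor,$$
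and pad $g$ with zeros to $k$ coordinates.

If $s<C_0\log Q$, then for large $C$ the second entry of the minimum is the smaller one. In that case $\epsilon^{-1/2}\le\Lambda^{O(1)}$ and the claimed bound is zero. Otherwise $1\le T\le Q$ and $s\le Q$, so the argument above applies. It gives
$$N>q_0T/2=\Omega(sT)\ge\frac{\min\{k^{3/5}\epsilon^{-1/5},\ \epsilon^{-1/2}\}}{\Lambda^{O(1)}} .$$
This completes the proof. ∎
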